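# Variable Elimination and the Distribution Induced by a Probabilistic Logic Program

Claude

*Autonomous unpublished manuscript*

## Abstract

The semantics of the probabilistic logic programs of Ngo and Haddawy rests on one theorem: a completely quantified and consistent program induces exactly one probability distribution on its atoms of finite rank. We give a short proof of this theorem, with function symbols and zero probabilities allowed. The independence assumption is read in the usual way, for conjunctions of atoms; read for single atoms, it does not give uniqueness. One recursion, which averages out the last variable of a function, yields both existence and uniqueness. No joint distributions are built and no extension theorem is used. For such programs we also deduce that query evaluation and network construction are sound. The construction terminates on finite ground queries when the program is also acyclic and allowed and its combining rules are self-contained.

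## 1 Introduction

A finite logic program annotated with conditional probabilities can describe infinitely many random variables. Before a query to such a program has a meaning, one must know that its local statements fit together in exactly one way. Ngo and Haddawy [11] state this as their Theorem 2. We take it as their main theorem, since their correctness results for query answering all refer to the distribution it provides. The conference paper prints no proofs.

The usual argument for theorems of this kind works forward from the roots of the network. It forms joint distributions on finite sets of variables, checks that they are compatible, and extends them to a measure, as in Kersting and De Raedt [7]. One must then verify the independence assumption for this measure, and use the chain rule to show that no other measure will do.

This paper works backward from the query instead. To find the expectation of a function, replace it by its average over its last variable, and repeat until a constant remains. Every induced distribution must obey this rule, which gives uniqueness. The rule is deterministic, so there is no compatibility to check. The independence assumption follows by induction along the same rule. The proof, in Section 4, uses only finite sums and induction.

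Sections 2 and 3 state the hypotheses. Sections 5 and 6 deduce the correctness of query answering, under the further assumptions given there. Section 7 compares the proof with earlier ones and credits its ingredients.

## 2 Programs and Link Matrices

We recall what we need from [11]. A ground atom says that a random variable $v$ takes a value $a$ from a finite set $VAL(v)$. We write it as $v=a$. There are countably many variables. A program has a finite base $PB$ of sentences $Pr(A_0|A_1,\ldots,A_n)=\alpha$, with $0\le\alpha\le1$, and a set of combining rules.

The *relevant* variables form the least set that contains the consequent variable of a ground sentence whenever it contains the antecedent variables. The ground sentences on relevant variables form $RPB$. The combining rules merge sentences of $RPB$ with a common consequent. The result is $CRPB$, a set of ground sentences with finite antecedents.

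**Definition 1** *$CRPB$ is **completely quantified** if every relevant atom is the consequent of one of its sentences, and changing the values in any of its sentences gives another of its sentences, apart from the number $\alpha$.*

We keep the standing convention of [11, Section 5]: each sentence of $CRPB$ mentions all direct influences on its consequent, and a completely quantified $CRPB$ assigns a link matrix to each relevant variable. Thus $v$ has a finite set $pa(v)$ of *parents*. For each value $a$ and each assignment $U$ of values to $pa(v)$, there is one sentence
$$Pr(v=a\mid U)=\alpha(v,a,U).$$
The *descendants* of $v$ are its children, their children, and so on.

**Definition 2** *A completely quantified $CRPB$ is **consistent** if no variable is its own descendant and $\sum_a\alpha(v,a,U)=1$ for all $v$ and $U$.*

A relevant variable has *rank* 0 if it has no parents. Otherwise its rank is one more than the largest rank of a parent. Let $V$ be the set of variables that receive a finite rank in this way. The parents of a member of $V$ lie in $V$ and have smaller rank. We do not assume that $V$ is finite, that ranks are bounded, or that every relevant variable lies in $V$.

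## 3 Model Theory

### 3.1 Induced Distributions

A *world* assigns a value to every relevant variable. The sample space $\omega_P$ of [11] is the Boolean algebra generated by the events $v=a$ with $v\in V$. It consists of the sets of worlds whose membership is decided by finitely many variables of $V$. Only these events receive probabilities.

For $v\in V$, let $N(v)$ consist of the variables of $V$ other than $v$ and its descendants. It contains $pa(v)$.

**Definition 3** *A probability distribution $Pr$ on $\omega_P$ is **induced** by the program if, for all $v\in V$, all $a$ and $U$, and every finite conjunction $B$ of atoms on variables in $N(v)$,*
$$Pr(v=a,\,U,\,B)=\alpha(v,a,U)\,Pr(U,\,B).\tag{1}$$

This merges the two requirements of [11, Definition 15]. With $B$ empty, (1) says that $Pr$ satisfies the sentence. Given that, (1) says that $v=a$ is independent of $B$ given $U$. If $Pr(U)=0$, both sides vanish.

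The independence assumption in [11] is worded for a single atom $B$. It has to be read for conjunctions, as the classical example of pairwise independence shows.

**Example 1** *Take three parentless variables with values 0 and 1, each value having probability $1/2$. Consider the uniform distribution on all eight worlds, and the uniform distribution on the four worlds with even sum. Both satisfy the sentences, and both make any two variables independent. So uniqueness is false under the single-atom reading.*

The reading for conjunctions is the usual one for Bayesian networks [14, 7]. It is also the intended one, since [13] describes the assumption as equivalent to d-separation on finite networks. Existence under this reading implies existence under the other.

It does not matter whether distributions are finitely or countably additive. The worlds form a compact product of finite sets, and each event of $\omega_P$ is both open and closed. A partition of an event into events therefore has only finitely many nonempty parts.

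### 3.2 Expectations

Let $\Phi$ be the space of real functions on worlds that depend on only finitely many variables, all in $V$. Write $[F]$ for the indicator of an event $F$. Every member of $\Phi$ is a finite linear combination of indicators.

Distributions on $\omega_P$ thus correspond to their *expectations*. These are the linear maps $L:\Phi\to\mathbb R$ with $L(1)=1$ that are positive, meaning that $L(f)\ge0$ when $f\ge0$. The correspondence is $Pr(F)=L([F])$.

We regard the link matrix of $v$ as a family of functions of its parents:
$$p_{v,a}=\sum_U\alpha(v,a,U)\,[U].$$

**Lemma 1** *A distribution is induced if and only if its expectation satisfies*
$$L([v=a]\,h)=L(p_{v,a}\,h)\tag{2}$$
*for all $v\in V$, all $a$, and every function $h$ of a finite subset of $N(v)$.*

*Proof.* For $h=[U\wedge B]$, equation (2) is equation (1). These indicators span the functions $h$ in question. ∎

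## 4 Existence and Uniqueness

Order $V$ by rank, breaking ties by a fixed enumeration of the variables. This is a well-ordering $\prec$, and parents precede their children. Let $\Phi_v\subseteq\Phi$ consist of the functions of finitely many variables $\preceq v$.

Write $f_{v=a}$ for the function $f$ with the value of $v$ fixed at $a$.

**Definition 4** *The **elimination** of $v$ from $f\in\Phi$ is*
$$E_vf=\sum_a p_{v,a}\,f_{v=a}.$$

Three facts are immediate from this formula and from $p_{v,a}\ge0$, $\sum_ap_{v,a}=1$.

- **(a)** $E_v$ is linear and positive.
- **(b)** If $g$ does not depend on $v$, then $E_vg=g$, $\;E_v(gf)=g\,E_vf$, and $E_v([v=a]\,g)=p_{v,a}\,g$.
- **(c)** If $f$ is a function of $S$, then $E_vf$ is a function of $(S\setminus\{v\})\cup pa(v)$. In particular, if $f\in\Phi_v$, then $E_vf$ depends only on variables $\prec v$.

**Theorem 1 ([11, Theorem 2])** *If $CRPB$ is completely quantified and consistent, then exactly one distribution on $\omega_P$ is induced in the sense of Definition 3.*

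*Proof.* Put $L(c)=c$ for constants $c$. For nonconstant $f\in\Phi$, take the least $v$ with $f\in\Phi_v$ and put $L(f)=L(E_vf)$. By (c) this recursion terminates. Moreover,
$$L(f)=L(E_vf)\qquad\text{for every } v \text{ and every } f\in\Phi_v.\tag{3}$$
Indeed, either (3) is the definition of $L(f)$, or $f$ does not depend on $v$ and $E_vf=f$.

*$L$ is an expectation.* We show by induction on $v$ that $L$ is linear and positive on $\Phi_v$. By (c), $E_v$ sends any two members of $\Phi_v$ to constants or into a common $\Phi_w$ with $w\prec v$. So the claim follows from (3) and (a).

*$L$ satisfies (2).* Let $h$ be a function of a finite set $S\subseteq N(v)$. We use induction on the last element $w$ of $S\cup\{v\}$.

If $w=v$, then (3) and (b) give
$$L([v=a]\,h)=L\big(E_v([v=a]\,h)\big)=L(p_{v,a}\,h).$$

Suppose $w\succ v$, so that $w\in N(v)$. The parents of $w$ also lie in $N(v)$, since otherwise $w$ would be a descendant of $v$. By (c), the induction hypothesis applies to $E_wh$. Neither $[v=a]$ nor $p_{v,a}$ depends on $w$, so (3) and (b) give the outer equalities in
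$$L([v=a]\,h)=L([v=a]\,E_wh)=L(p_{v,a}\,E_wh)=L(p_{v,a}\,h).$$

*$L$ is unique.* Let $L'$ be an expectation satisfying (2), and let $f\in\Phi_v$. Each $f_{v=a}$ is a function of variables $\prec v$, and these lie in $N(v)$. Hence
$$L'(f)=\sum_aL'([v=a]\,f_{v=a})=\sum_aL'(p_{v,a}\,f_{v=a})=L'(E_vf).$$
So $L'$ obeys the recursion that defines $L$, and $L'=L$. Lemma 1 completes the proof. ∎

**Example 2** *Let $x_t$ indicate that a property holds at time $t$. Suppose it holds at time 0 with probability $.4$, persists with probability $.999$, and arises with probability $.002$. Elimination replaces $x_{t+1}$ by $.002+.997x_t$, and $x_0$ by $.4$. Thus $L(x_1)=.002+.997\,L(x_0)=.4008$, in agreement with [11, Example 11].*

## 5 Proof Theory

From here on, $CRPB$ is completely quantified and consistent, and $Pr$ is the induced distribution.

The evaluation step of [11, Section 8] acts on a finite set $C$ of atoms of finite rank. It returns 1 if $C$ is empty, and 0 if $C$ gives some variable two values. Otherwise it selects an atom $v=a$ of highest rank, lets $C'$ be the remaining atoms, and returns
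$$Eval(C)=\sum_U\alpha(v,a,U)\,Eval(C'\cup U).$$

**Corollary 1** *Run on the sentences of $CRPB$, $Eval(C)$ terminates and returns $Pr(C)$, however ties are broken.*

*Proof.* Each recursive call lowers either the highest rank or the number of atoms of that rank. The variables of $C'$ lie in $N(v)$. By (2) with $h=[C']$, $Pr$ obeys the same recursion. ∎

The procedure *p-SLD* obtains its sentences as follows. It reads $PB$ as a Horn program and forms the ground instances of all SLD refutations of the goal. It combines the sentences occurring in them by consequent. It repeats this for any antecedent atom that has no sentence yet, and then runs $Eval$.

The base $PB$ is *acyclic* if the random variables can be given natural-number *levels* so that, in every ground sentence, the consequent has a higher level than each antecedent. The combining rules are *self-contained* if each parent of $v$ occurs in the antecedent of some $RPB$ sentence whose consequent is on $v$.

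**Theorem 2 ([11, Theorem 6])** *Let $PB$ be acyclic, the rules self-contained, and $CRPB$ completely quantified and consistent. Then p-SLD assigns the value $Pr(G)$ to every relevant ground atom $G$, and finds no refutation for any other ground atom.*

*Proof.* Parents are relevant and have lower level, so every relevant variable has finite rank. By induction on the length of a ground refutation, every refutable atom is relevant. So only sentences of $RPB$ are collected.

Conversely, a relevant atom is the consequent of a sentence of $CRPB$, and hence of a sentence of $RPB$. By induction on levels, it has a ground refutation. Therefore, when an atom $A$ is selected in a ground refutation, any $RPB$ sentence with consequent $A$ can be used at that point and the refutation completed.

The lifting theorem [1] says that every ground refutation is an instance of a refutation using the same clauses and most general unifiers. So all $RPB$ sentences with consequent $A$ are collected. Combining them gives exactly the $CRPB$ sentences with consequent $A$. Now apply Corollary 1. ∎

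The set of refutations may be infinite, so Theorem 2 concerns the value that p-SLD defines. Termination of the search is treated next.

## 6 Bayesian Network Construction

Call a finite set $S\subseteq V$ *closed* if it contains the parents of its members. With its link matrices, a closed set is a finite Bayesian network.

**Corollary 2 (Soundness)** *If $S$ is closed and $x$ assigns values to $S$, then*
$$Pr(x)=\prod_{v\in S}\alpha(v,x_v,x_{pa(v)}).$$
*Hence exact inference in any such network containing the query and the evidence $E$ returns the posterior under $Pr$, provided $Pr(E)>0$.*

*Proof.* Let $v$ be the last variable of $S$. Then $S\setminus\{v\}$ is closed, contains $pa(v)$, and lies in $N(v)$. Equation (1) splits off the factor for $v$. Use induction on $|S|$. ∎

Corollary 2 and Theorem 3 below correspond to Theorems 7 and 8 of [11]. Those statements do not list consistency. We keep it, since without it there need be no network and no induced distribution. The network-building routine is not printed in [11], so we specify a backward-chaining one.

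We use *allowed* in its standard sense [9]: every logical variable in the consequent of a sentence also occurs in its antecedent. As usual, the Herbrand universe is nonempty and the combining rules halt on finite inputs.

First instantiate the value positions of $PB$ in all the finitely many ways. A *pattern* is an atom, possibly nonground, with its value removed. Given a pattern $B$, the routine $Solve(B)$ does the following for each sentence of $PB$, renamed apart.

1. Unify the pattern of its consequent with $B$. Skip the sentence if this fails, and otherwise let $\theta$ be the most general unifier.
2. Call $Solve(B_j\theta)$ for each antecedent pattern $B_j$.
3. Match each $B_j\theta$ with the consequent variable of a sentence returned by its call, in all mutually compatible ways. Return the resulting instances of the sentence.

To build the network, call $Solve$ on the query and evidence variables. Apply the combining rules to obtain their link matrices, and repeat on their parents.

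**Theorem 3 (Soundness and Completeness)** *Let $PB$ be acyclic and allowed, the rules self-contained, and $CRPB$ completely quantified and consistent. Let $v$ be a ground query variable, and let $E$ be a finite set of relevant ground atoms with $Pr(E)>0$. Then the construction terminates. It detects whether $v$ is relevant, and if so its network gives the posterior distribution of $v$ given $E$.*

*Proof.* Suppose all ground instances of $B$ have level below $n$. We claim that $Solve(B)$ halts and returns exactly the $RPB$ sentences whose consequent variable is an instance of $B$. We use induction on $n$, the case $n=0$ being vacuous.

A ground instance of $B_j\theta$ extends to a ground instance of the sentence whose consequent variable is an instance of $B$. Its level is therefore below $n-1$, and the induction hypothesis applies in step 2. A variable is relevant exactly when it is the consequent variable of an $RPB$ sentence. So step 3 runs through exactly the ways of making all antecedents ground and relevant. By allowedness, each of them grounds the consequent too. This proves the claim.

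Each ground call thus halts, and it returns nothing exactly when its variable is irrelevant. Each relevant variable has finitely many parents, all relevant and of lower level. The construction therefore ends with a closed set, and Corollary 2 applies. ∎

## 7 Related Work

Theorem 1 is due to Ngo and Haddawy [11], and only its proof is offered as new. A version for finitely many relevant atoms is stated in [13], and the framework is developed further in [12]. We have not compared our argument with the proofs in that longer paper. Haddawy [5] uses the chain rule to show that link matrices determine the joint distribution.

The closest proof for infinite programs that we know is that of Kersting and De Raedt [7]. It passes from finite-dimensional distributions to a measure by Kolmogorov's theorem, and it also covers continuous variables. Milch et al. [10] and Wu et al. [16] treat still more general infinite networks. For finite value sets the extension theorem can be avoided, but the forward route still needs finite ancestral sets, the product formula, and the compatibility of the products. Our proof needs none of these. The product formula appears only afterward, as Corollary 2.

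A second known route makes each variable a function of its parents and an independent random choice, as in Poole [15] and Druzdzel and Simon [4]. This gives independence quickly. It requires an auxiliary product probability space, and uniqueness needs a separate construction of the probabilities from the link matrices. In our proof, recursion (3) is at once the construction, the reason for uniqueness, and the rule for evaluating queries.

The ingredients are old. The recursion is the evaluation rule of [11, Section 8], extended from conjunctions to functions and given a fixed order. It is a form of variable elimination [17]. The operator $E_v$ is the expectation transformer of a random assignment, which goes back to Kozen [8]. Batz et al. [3] apply such transformers to finite Bayesian networks, and the product rule in (b) is an instance of their Lemma 1. Backward composition of kernels also underlies Ionescu Tulcea's theorem [6]. The induction on levels in Theorem 3 follows Apt and Bezem [2]. Our contribution is to take the evaluation rule as the definition of the distribution, and to derive the full independence assumption from it by a single induction.
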